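# Unregistered Spectral Image Fusion: Curvature, Blind Recovery, and a Sharp Band Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an unregistered hyperspectral image (HSI) and multispectral image (MSI) determine the super-resolution images over both of their regions. The existing guarantee for the HSI region postulates that lowering the spatial resolution loses no information. We work instead with the physical model, an unknown blur followed by $s$-fold decimation, and determine when it is lossless. Let the pixel spectra lie on an unknown $d$-dimensional polynomial surface in general position, whose affine span has dimension $K$. If $K\ge s^2d+1$, one finite image pair almost surely determines the blur, the surface and both super-resolution images, apart from a border of fixed width. No overlap, spatial prior, stationarity or training data is needed. If $K\le s^2d$, exact recovery over the HSI region is impossible even when the blur and the surface are known. The linear mixture model, for which $K=d$, is therefore the least favorable case. We also show that below the threshold, for stationary scenes of full support, the distributions of the two noisy images still determine the Bayes-optimal reconstructions.

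**Index Terms.** Unregistered image fusion, hyperspectral imaging, spectral manifold, matroid union, recoverability.

## I. Introduction

Hyperspectral-multispectral fusion (HMF) combines an HSI, which has many bands and coarse pixels, with an MSI, which has few bands and fine pixels. The goal is a super-resolution image (SRI) with the advantages of both. For co-registered pairs, recoverability is well understood under low-rank tensor and matrix models [2]–[4]. For unregistered pairs, most work is empirical [5]–[7].

Song, Shrestha and Fu [1] gave the first guarantees for the unregistered case. They separated two tasks: *multispectral super-resolution* (MSR) recovers the SRI over the MSI region, and *hyperspectral super-resolution* (HSR) recovers it over the HSI region. Under the linear mixture model (LMM), they treated MSR by tensor decomposition and HSR by matching distributions of abundance patches.

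**Challenges.** Three issues remain.

(i) *Information loss.* The HSR guarantee in [1] assumes a bijection between coarse and fine patches. Its authors name this as a limitation, since real sensors blur and decimate. It is unclear when such a sensor can be inverted at all.

(ii) *Spatial priors.* The guarantees need low-rank abundance maps, a low-dimensional set of patches, and equal patch statistics in the two regions.

(iii) *Finite data.* The HSR guarantee concerns exact patch distributions, whereas only one finite pair is observed.

**Contributions.** We replace the flat spectral set of the LMM by a possibly curved one, and leave the spatial content unrestricted.

- *Exact blind recovery.* If $K\ge s^2d+1$, a single pair of polynomial size determines both SRIs, although the blur and the spectral surface are unknown (Theorem 1). Invertibility of the sensor is thus a conclusion. The recovery is Hölder stable (Theorem 3).
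- *A matching converse.* If $K\le s^2d$, HSR fails with probability one. MSR is then also ambiguous, unless the MSI bands are injective on the whole span (Theorem 2).
- *The lossy regime.* For a compact spectral set of any shape, including the simplex of the LMM, the two image distributions determine the optimal estimators of both SRIs (Theorem 4).

**Notation.** Fine pixels are indexed by $\mathbb Z^2$ and HSI pixels by $\Lambda=s\mathbb Z^2$, where $s\ge2$ is an integer. Distances use the maximum norm. For a sequence $a$ on $\Lambda$ and a spectrum $x$, $a\otimes x$ is the image $\lambda\mapsto a(\lambda)x$. We write $a\otimes W=\{a\otimes x:x\in W\}$. "A.e." refers to Lebesgue measure. Primes mark competing models, never derivatives.

## II. Background and Problem Statement

### A. Related Recoverability Results

The HSR analysis of [1] builds on diversified distribution matching [8], which concerns invertible maps. Meanti *et al.* [9] allow a lossy linear operator, but identify it from unpaired distributions only up to an orthogonal factor.

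Embedding theorems [10] recover points of a *known* low-dimensional set from a *generic* operator. Here the set is unknown, and the operator is local, shift-invariant and identical in all bands. Unknown sets can be learned from incomplete data when the operator varies between samples [11], [12], but not in general from a single operator [11]. The closest identifiability result is for additive decoders [13]. It assumes an injective decoder whose first and second derivatives are linearly independent. In our setting this would require on the order of $s^2d^2$ bands, and injectivity is the property in question.

We borrow three techniques. Uniqueness is tested on tangent spaces, as in tensor identifiability [14]. Generic ranks are computed by matroid union, as in rigidity theory [15]. Finitely many generic samples replace a distribution, as in [16].

### B. Problem Statement of This Work

Let $S\subset\Lambda$ be a square of $n\times n$ HSI pixels. We observe

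$$y^{\rm H}(\lambda)=\sum_{u}k(\lambda-u)\,x^{\rm H}_u\quad(\lambda\in S),\qquad y^{\rm M}_u=Px^{\rm M}_u\quad(u\in U^{\rm M}).\tag{1}$$

The matrix $P\in\mathbb R^{K_{\rm M}\times K_{\rm H}}$ is known, as in [1]. The kernel $k$ is unknown and supported in $[-w,w]^2$. The finite set $U^{\rm M}$ lies on the MSI's own grid, and no relation between the two grids is assumed.

Let $U$ be the set of fine pixels within distance $w$ of $S$. The *depth* of $u$ is its distance to $\Lambda\setminus S$. The *response* of $u$ is the sequence $D_u(\lambda)=k(\lambda-u)$ on $\Lambda$.

Each spectrum depends on $d\ge1$ latent parameters:

$$x^{\rm H}_u=\Phi(z^{\rm H}_u),\qquad x^{\rm M}_u=\Phi(z^{\rm M}_u).\tag{2}$$

Here $\Phi:\mathbb R^d\to\mathbb R^{K_{\rm H}}$ is an unknown polynomial map of degree at most $p$, with $d$ and $p$ known. An affine $\Phi$ gives the LMM with $d+1$ materials. A nonlinear $\Phi$ describes the curved spectral sets observed in practice [17].

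Let $T(z)$ be the column space of the Jacobian of $\Phi$ at $z$. Let $\mathcal V$ be the smallest real algebraic set containing $\Phi(\mathbb R^d)$. Put

$$E=\operatorname{span}\{\Phi(z)-\Phi(\tilde z):z,\tilde z\in\mathbb R^d\},\qquad K=\dim E\le K_{\rm H}.$$

**Assumption 1 (General position).** $K\ge d$, and every linear surjection $E\to\mathbb R^d$ maps some $T(z)$ onto $\mathbb R^d$.

**Assumption 2 (Not a cone).** No point lies in $\Phi(z)+T(z)$ for a.e. $z$.

**Assumption 3 (Responses locate pixels).** The kernel lies in a known class $\mathcal K$ of nonnegative kernels on $[-w,w]^2$ with unit sum and nonzero responses. For $k,k'\in\mathcal K$, the responses $D_u$ and $D'_v$ can be parallel only if $u=v$.

**Assumption 4 (Scene).** The vector $(z^{\rm H}_u)_{u\in U}$ has a joint density, and each $z^{\rm M}_u$ has a density.

**Assumption 5 (No metamers).** For a.e. $z$, the only $x\in\mathcal V$ with $Px=P\Phi(z)$ is $\Phi(z)$.

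Assumption 2 prevents pixel brightness from being traded against kernel gain. Assumption 3 holds for each of the following classes.

- Truncated Gaussians of unknown covariance, with $2w+1\ge3s$. On a $3\times3$ block, $\log D_u$ determines a quadratic whose maximizer is $u$.
- An arbitrary nonnegative blur with centroid zero, followed by the bilinear antialiasing filter. The centroid of $D_u$ is then $u$.
- A single known kernel with pairwise nonparallel responses.

Some such condition is needed, because pixels with equal responses can be exchanged without changing the HSI. This happens for box averaging, and for a symmetric $5\times5$ kernel with $s=4$.

The spectral assumptions are generic.

**Proposition 1.**

(a) *Let $K_{\rm H}>2d$, $p\ge5$ and $\binom{p+d}{d}\ge d(d+1)K_{\rm H}$. Then a.e. $\Phi$ has $K=K_{\rm H}$ and satisfies Assumptions 1 and 2.*

(b) *If $d=1$, every $\Phi$ with $K\ge2$ satisfies Assumptions 1 and 2.*

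(c) *If $K_{\rm M}\ge d+1$, then for every $\Phi$, Assumption 5 holds for a.e. $P$.*

An injective affine $\Phi$ also satisfies Assumption 1, with $K=d$.

## III. Exact Fusion via Spectral Curvature

### A. Problem Formulation

We consider the following criterion:

$$\text{find }\ \widehat\Phi\text{ of degree}\le p,\quad \widehat k\in\mathcal K,\quad \widehat z^{\rm H},\ \widehat z^{\rm M}\quad\text{satisfying (1) and (2).}\tag{3}$$

The estimates are $\widehat x_u=\widehat\Phi(\widehat z_u)$ in both regions. The map $\widehat\Phi$ need not satisfy any of the assumptions.

### B. MSR and HSR Recoverability

When $K>s^2d$, let $\tau$ be the least positive integer with

$$\big(K/(s^2d)\big)^\tau>(4w\tau+1)^2,$$

and set

$$r=(2\tau+1)w,\qquad q=K_{\rm H}\tbinom{p+d}{d}+(2w+1)^2 .$$

Even at $K=s^2d+1$, we have $r=O(ws^2d\log(wsd))$.

**Theorem 1 (Recoverability).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1–4 hold, that*

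$$K\ge s^2d+1,$$

*and that $n\ge Cdwr^2\sqrt q$. Then, almost surely, every solution of (3) satisfies:*

(a) *$\widehat k=k$ and $\widehat{\mathcal V}=\mathcal V$;*

(b) *$\widehat x^{\rm H}_u=x^{\rm H}_u$ at every pixel of depth greater than $5r$;*

(c) *$\widehat x^{\rm M}_u=x^{\rm M}_u$ at every MSI pixel, if Assumption 5 also holds.*

All proofs are in the supplementary material, and the idea is as follows. The possible HSIs form a set with tangent space $\sum_uD_u\otimes T(z_u)$. This is a block-term structure, and we show that its blocks are unique once $K>s^2d$. A competing model has only $O(L)$ spare dimensions on an $L\times L$ window, all coming from the border. Each well-separated mismatch of blocks uses up one of them. The two models must therefore agree on some large region of the window, and this identifies the kernel and the surface.

**Remark 1.** The proof of (b) gives a fixed map from an HSI window of radius $5r$ to the fine pixel at its center, one map for each residue class modulo $\Lambda$. This is the kind of patch map postulated in [1], except that it acts on all bands jointly. Above the threshold, the HSI needs no help from the MSI, and it supplies the spectral model that the MSI needs.

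### C. Sharpness

**Theorem 2 (Converse).** *Suppose that Assumptions 1, 3 and 4 hold and $K\le s^2d$. Then the following hold for every $n$.*

(a) *Let $u\in U$ have a response with at least two nonzero entries. This is true for all but at most one of the $s^2$ residue classes. Every measurable estimator based on $y^{\rm H}$ equals $x^{\rm H}_u$ with probability zero. This remains so if it knows $\Phi$, $k$, the law of the scene, and an MSI independent of $z^{\rm H}$.*

(b) *If $P$ is not injective on $E$, then almost surely (3) has a solution that is wrong at every MSI pixel.*

For the generic surfaces of Proposition 1(a), exact HSR is thus possible **if and only if $K_{\rm H}>s^2d$**. It is impossible under the exact LMM without a spatial prior. With enough bands, it becomes possible after almost every arbitrarily small perturbation of the LMM of sufficient degree.

**Remark 2.** Take $d$ to be the number of materials minus one. The four datasets of [1] then have $s^2d=48,64,48,18$, against listed band counts $103,75,106,71$. All lie above the threshold. This is only a count of bands, and it does not show that their curvature exceeds the noise level.

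### D. Robustness

**Theorem 3 (Robust recoverability).** *Fix an instance for which conclusions (b) and (c) of Theorem 1 hold. Let $\mathcal C$ be a compact semialgebraic set of candidates for (3) that contains the truth and has all its kernels in $\mathcal K$. Then there are $c,\alpha>0$ with the following property. If the data are perturbed by at most $\varepsilon$ in Euclidean norm, every least-squares fit over $\mathcal C$ has error at most $c\varepsilon^\alpha$ at the pixels named in (b) and (c).*

The perturbation may come from noise or from spectra lying slightly off the surface. The constants depend on the instance and on $\mathcal C$.

## IV. Optimal Fusion Below the Threshold

Below the threshold, the best one can ask of HSR is the posterior law of the SRI. This requires a spatial prior, which the MSI can provide. We return to the premise of [1] that the two regions have the same statistics, and drop the polynomial model.

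**Assumption 6.** Both SRIs are stationary fields on $\mathbb Z^2$ with a common law $\mu$. There is a compact set $\mathcal M$ with at least two points such that the marginal of $\mu$ on each finite set $A$ has support $\mathcal M^A$. The map $P$ is injective on $\mathcal M$.

**Theorem 4 (Bayes-optimal recoverability).** *Suppose that Assumptions 3 and 6 hold. Add to each image in (1) centered Gaussian noise of unknown band covariance, i.i.d. over pixels and independent of the scene. Then the law of the HSI field and the law of the MSI field, given separately, determine $k$, $\mathcal M$, $\mu$ and both noise covariances. They therefore determine the posterior law of each SRI given its image. If the MSI is noiseless, MSR is exact.*

There is no condition on $K_{\rm H}$ and no genericity requirement. Convex geometry is a standard tool for finding the extreme points of a spectral set [18]. The additional observation here is that one face of the set of HSI *windows* is a copy of all of $\mathcal M$, even when $\mathcal M$ is not convex.

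## V. Conclusion

For spectra in general position and without a spatial prior, unregistered fusion is exactly solvable when $K>s^2d$, and exact HSR is impossible otherwise. Ignorance of the blur and of the spectral model costs no additional band. In the lossy regime, the image distributions still determine the optimal reconstructions.

These are identifiability results. We give no efficient algorithm for (3), and the image size in Theorem 1 is polynomial but far above practical sizes. Recovery must become ill conditioned as the surface flattens. The proof of Theorem 4 uses rare windows and gives no rate. Finally, our results do not contain the MSR theorem of [1], whose spatial low-rank assumption permits flat models on which $P$ is not injective.

---

# Supplementary Materials

## A. Proof of Theorem 1

### A.1 Preliminaries

We use the matroid union theorem of Edmonds and Nash-Williams [19]. In a finite family $\Omega$ of vectors, the largest subfamily that splits into $K$ linearly independent sets has size

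$$\min_{B\subset\Omega}\big(|\Omega\setminus B|+K\operatorname{rank}B\big).$$

We also use the following standard facts [20].

- A semialgebraic subset of $\mathbb R^N$ either has interior, or has dimension less than $N$ and measure zero.
- Projections do not increase dimension. A family with base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.
- A semialgebraic family with nonempty fibers over a nonempty open set has a $C^1$ section over some open ball.
- A proper algebraic subset of an irreducible real algebraic set has smaller dimension.

The set $\mathcal V$ is irreducible of dimension $d$, and the image under $\Phi$ of any nonempty open set is Zariski dense in it. Since all responses are nonzero, $2w+1\ge s$.

Assumption 1 implies that, for every subspace $W\subset E$,

$$\dim(W+T(z))=\min(K,\dim W+d)\quad\text{for a.e. }z.\tag{4}$$

Indeed, if $W$ has codimension at least $d$, apply the assumption to a surjection that vanishes on $W$. Otherwise, extend the quotient map $E\to E/W$ to a surjection onto $\mathbb R^d$. In each case (4) holds at one $z$, and hence a.e., because minors are polynomials.

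Below we write $T_v=T(z_v)$.

**Lemma 1.** *A $(j+1)$-dimensional space of finitely supported sequences on $\Lambda$ contains at most $s^2j+1$ responses. In particular, any finite set $A$ of responses has rank at least $|A|/s^2$.*

*Proof.* Order $\Lambda$ lexicographically, and call the first point of a sequence's support its *head*. Shifting $u$ by $\lambda\in\Lambda$ shifts the head of $D_u$ by $\lambda$. Each point of $\Lambda$ is therefore the head of exactly $s^2$ responses, one from each residue class.

The nonzero elements of the space have exactly $j+1$ distinct heads. Those with the last head are mutually parallel, since otherwise a combination would have a later head. By Assumption 3, at most one of them is a response. ∎

**Lemma 2 (Generic rank).** *Fix vectors $a_1,\dots,a_m$ in a real vector space. For $A\subset\{1,\dots,m\}$, put $\rho(A)=\operatorname{rank}\{a_i:i\in A\}$ and*

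$$e(A)=d|A|-K\rho(A),\qquad e^*=\max_Ae(A).$$

(i) *If $W_i\subset E$ have dimension at most $d$, then $\dim\sum_ia_i\otimes W_i\le dm-e^*$.*

(ii) *For a.e. $z$, equality holds with $W_i=T_i$. The relations $\sum_ia_i\otimes t_i=0$ with $t_i\in T_i$ then form a space of dimension $e^*$. For any maximizer $A$ of $e$, every relation has $t_i=0$ for $i\notin A$.*

*Proof.* The terms in $A$ span at most $K\rho(A)$ dimensions, and the others at most $d(m-|A|)$. This proves (i).

Apply matroid union to $d$ copies of each $a_i$. It gives $K$ disjoint independent sets of total size $dm-e^*$. Tensor the members of the $j$th set with the $j$th vector of a basis of $E$. The resulting tensors are independent, so some choice of the $W_i$ attains the bound.

Now replace the $W_i$ by tangent spaces one at a time. Let $\Sigma$ be the sum of the terms other than the $i$th, and let $W=\{x\in E:a_i\otimes x\in\Sigma\}$. The total dimension is

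$$\dim\Sigma+\dim(W+W_i)-\dim W.$$

By (4), it does not decrease when $W_i$ is replaced by a suitable $T(z_i)$. The bound is thus attained at one $z$, and hence at a.e. $z$.

For a.e. $z$ each $T_i$ has dimension $d$, so the relations form a space of dimension $e^*$. Those supported in a maximizer $A$ already form a space of dimension at least $d|A|-K\rho(A)=e^*$. ∎

For the rest of Section A, assume $K>s^2d$.

**Lemma 3 (Locality).** *For a.e. $z$, the following holds. If $t_v\in T_v$ for $v\in U$, and $\sum_vD_v\otimes t_v$ vanishes at all points of $\Lambda$ within distance $r$ of $u\in U$, then $t_u=0$.*

*Proof.* Apply Lemma 2 to the responses restricted to these points, and let $A$ maximize $e$. It suffices to show that $u\notin A$.

Suppose $u\in A$, and let $A_j=\{v\in A:|v-u|\le2wj\}$. The restriction does not truncate any response in $A_\tau$. For $1\le j\le\tau$, responses in $A_{j-1}$ and responses in $A\setminus A_j$ have disjoint supports. Lemma 1 then gives

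$$\rho(A)\ge\rho(A\setminus A_j)+|A_{j-1}|/s^2 .$$

Since $e(A)\ge e(A\setminus A_j)$, it follows that $d|A_j|\ge K|A_{j-1}|/s^2$. As $|A_0|=1$,

$$(4w\tau+1)^2\ge|A_\tau|\ge\big(K/(s^2d)\big)^\tau .$$

This contradicts the choice of $\tau$. ∎

In particular, the sum of untruncated blocks $\mathcal T=\sum_{v\in U}D_v\otimes T_v$ is direct for a.e. $z$.

**Lemma 4 (Uniqueness of blocks).** *Fix a finitely supported sequence $a\ne0$. For a.e. $z$, the following holds. If $a\otimes W\subset\mathcal T$ for a subspace $W\subset\mathbb R^{K_{\rm H}}$ with $\dim W\ge d$, then $a$ is parallel to some $D_v$ and $W=T_v$.*

*Proof.* Apply Lemma 2 to the responses taken modulo $a$. The coefficients of the elements of $a\otimes W$ are relations, so $e^*\ge d$.

Let $A$ be a maximizer and $j=\rho(A)$. The span of $a$ and the responses in $A$ has dimension $j+1$. Lemma 1 gives

$$d\le e(A)\le d(s^2j+1)-Kj=d-(K-s^2d)j .$$

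Hence $j=0$ and $A=\{v\}$, with $D_v$ parallel to $a$. Every relation is supported at $v$, so $W\subset T_v$. The dimensions force equality. ∎

**Lemma 5.** *If $h(x)=cx+b$ with $c>0$ maps $\mathcal V$ onto itself, then $h$ is the identity.*

*Proof.* If $x\in\mathcal V$ and $h(x)\ne x$, the orbit of $x$ is an infinite subset of a line. That line must lie in $\mathcal V$. For a.e. $z$, $\Phi(z)$ is a nonsingular point of $\mathcal V$ with tangent space $T(z)$. Therefore

$$(c-1)\Phi(z)+b\in T(z)\quad\text{for a.e. }z.$$

If $c\ne1$, the point $b/(1-c)$ violates Assumption 2. If $c=1$ and $b\ne0$, then (4) fails for $W=\mathbb Rb$, because $K>d$. ∎

### A.2 Comparing Two Models

Fix a square window $S$ with its set $U$ of fine pixels. Fix also $k'\in\mathcal K$ and an irreducible algebraic set $\mathcal V'$ of dimension at most $d$. Suppose that $C^1$ maps $x'_u:O\to\mathcal V'$, on an open ball $O\subset(\mathbb R^d)^U$, satisfy

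$$\sum_uD'_u\otimes x'_u(z)=\sum_uD_u\otimes\Phi(z_u)\quad\text{on }S,\text{ for all }z\in O.\tag{5}$$

Let $W_u$ be the image of the differential ${\rm d}x'_u$ at $z$. Then $\dim W_u\le d$. Differentiating (5) gives

$$\mathcal T|_S\subset\mathcal T':=\sum_uD'_u|_S\otimes W_u.\tag{6}$$

Call $z$ *generic* if it satisfies Lemma 2(ii) for the vectors $D_u|_S$, Lemma 3, and Lemma 4 for every $a=D'_u$. Since $k'$ is fixed, a.e. $z\in O$ is generic.

Call $u$ *matched* at $z$ if $D'_u=c_uD_u$ for some $c_u>0$ and $W_u\subset T_u$.

**Lemma 6.** *Let $z$ be generic and let $u$ have depth greater than $r$. If all pixels of $U$ within distance $r+w$ of $u$ are matched, then*

$$c_u\,{\rm d}x'_u={\rm d}[\Phi(z_u)]\quad\text{at }z.\tag{7}$$

*Proof.* Differentiate (5) in any direction. For $v$ within $r+w$ of $u$, let $t_v$ be the derivative of $\Phi(z_v)-c_vx'_v$, which lies in $T_v$. Put $t_v=0$ for all other $v$. Then $\sum_vD_v\otimes t_v$ vanishes within distance $r$ of $u$, and Lemma 3 gives $t_u=0$. ∎

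**Lemma 7 (The model is unique).** *There is an absolute integer $C_0$ such that, if (5) holds on a window of side $L=C_0dwr^2$, then $k'=k$ and $\mathcal V'=\mathcal V$.*

*Proof.* *Step 1: Few pixels are unmatched.* Fix a generic $z$. Let $U^\circ$ be the set of pixels of depth greater than $w$. Their responses under both kernels are supported in $S$, and

$$|U|-|U^\circ|\le(sL+2w)^2-(sL-2w)^2=8swL .$$

The space $\mathcal T^\circ=\bigoplus_{v\in U^\circ}D_v\otimes T_v$ has dimension $d|U^\circ|$, and it lies in $\mathcal T'$ by (6).

Let $B\subset U^\circ$ be a set of unmatched pixels at mutual distances greater than $2r+4w$. Split it into $B_1$, where $\dim W_u<d$, and $B_2$, where $\dim W_u=d$. For $u\in B_2$, the inclusion $D'_u\otimes W_u\subset\mathcal T^\circ$ would make $u$ matched, by Lemma 4 and Assumption 3. We can therefore choose $f_u\in(D'_u\otimes W_u)\setminus\mathcal T^\circ$.

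We claim that the $f_u$ are independent modulo $\mathcal T^\circ$. Suppose that

$$\sum_{u\in B_2}\alpha_uf_u=\sum_{v\in U^\circ}D_v\otimes t_v,\qquad t_v\in T_v .$$

By Lemma 3, $t_v=0$ unless $v$ is within $r+w$ of some $u\in B_2$. The terms belonging to one $u$ are supported within $r+2w$ of it, and these neighborhoods are disjoint. Each $\alpha_uf_u$ thus lies in $\mathcal T^\circ$, so $\alpha_u=0$.

It follows that

$$d|U^\circ|+|B_2|\le\dim\mathcal T'\le d|U|-|B_1| .$$

Hence $|B|\le8dswL$.

*Step 2: Some ball is entirely matched.* The set $U^\circ$ contains at least an absolute constant times $(sL/r)^2$ balls of radius $r+2w$, centered on $\Lambda$ and separated by more than $2r+4w$. For large $C_0$, this number exceeds $8dswL$. By Step 1, one of these balls, with center $\lambda_0$, contains only matched pixels.

This ball meets every residue class. Hence $D'_u=c_uD_u$ for all $u$, with $c_u$ independent of $z$. By Lemma 6, (7) holds whenever $|u-\lambda_0|\le w$.

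For each of the finitely many possible $\lambda_0$, the set of $z$ at which these identities hold is closed in $O$. These sets cover a dense subset of $O$, so they cover $O$, and one of them contains a ball. On that ball, integration gives constants $b_u$ with

$$\Phi(z_u)=c_ux'_u(z)+b_u,\qquad|u-\lambda_0|\le w.\tag{8}$$

*Step 3: The constants are trivial.* By (8) and Zariski density, $\mathcal V\subset c_u\mathcal V'+b_u$. Irreducibility and dimension give equality. Comparing two pixels and applying Lemma 5 shows that all pairs $(c_u,b_u)$ in (8) equal one pair $(c,b)$.

These pixels meet every residue class, so $k'=ck$. Both kernels have unit sum, so $c=1$. Substituting (8) into (5) at $\lambda_0$ gives $b=0$. ∎

**Lemma 8 (The image is unique).** *If (5) holds on any square window with $k'=k$ and $\mathcal V'=\mathcal V$, then $x'_u(z)=\Phi(z_u)$ on $O$ for every $u$ of depth greater than $5r$.*

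*Proof.* Now $W_v\subset E$ for all $v$. At a generic $z$, Lemma 2 gives $\dim\mathcal T'\le\dim\mathcal T|_S$, so (6) is an equality.

Let $v$ have depth greater than $2r+3w$, and let $f\in D_v\otimes W_v$. Then $f=\sum_iD_i\otimes t_i$ on $S$ for some $t_i\in T_i$. By Lemma 3, $t_i=0$ unless $|i-v|\le r+w$ or $i$ has depth at most $r$.

The first group of terms is supported within $r+2w$ of $v$. The points of $\Lambda$ in this neighborhood lie in $S$, and the second group vanishes there. So $f$ equals the sum of the first group, and $f\in\mathcal T$. Thus $D_v\otimes(W_v+T_v)\subset\mathcal T$, and Lemma 4 gives $W_v\subset T_v$. Every such $v$ is therefore matched, with $c_v=1$.

Since $r\ge3w$, Lemma 6 applies to every $u$ of depth greater than $5r$. By continuity, (7) holds on all of $O$, so $x'_u=\Phi(z_u)+b$ for a constant $b$. Then $\mathcal V+b=\mathcal V$, and Lemma 5 gives $b=0$. ∎

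### A.3 Proof of the Theorem

*Part (a).* Regard a competing model $\theta=(\Phi',k')$ as a point of $\mathbb R^q$. Consider one window of side $L=C_0dwr^2$, and let $N$ be the number of real latent coordinates of its fine pixels. Let $Z(\theta)\subset\mathbb R^N$ be the set of $z$ whose HSI on this window can also be produced by $\theta$. These sets form a semialgebraic family, so

$$\Theta_0=\{\theta:Z(\theta)\text{ has empty interior}\}$$

is semialgebraic.

For large $C$, the HSI contains $q+1$ translates of the window with disjoint sets of fine pixels. The set

$$\{(\theta,z^0,\dots,z^q):\theta\in\Theta_0,\ z^i\in Z(\theta)\text{ for all }i\}$$

has dimension at most $q+(q+1)(N-1)<(q+1)N$. Its projection to $(z^0,\dots,z^q)$ is therefore null. By Assumption 4, almost surely no $\theta\in\Theta_0$ fits the observed HSI.

For any solution $\theta$ of (3), the set $Z(\theta)$ thus has interior. Choose the competing latent values as a $C^1$ function of $z$ on a ball. This gives (5), with $\mathcal V'$ the Zariski closure of $\Phi'(\mathbb R^d)$. Lemma 7 proves (a).

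*Part (b).* Fix $u$ of depth greater than $5r$ in the whole image. Consider the semialgebraic set of $z$ for which some $x'\in\mathcal V^U$ with $x'_u\ne\Phi(z_u)$ gives the same HSI under $k$. If this set had interior, a $C^1$ section would contradict Lemma 8. It is therefore null. By (a), every solution of (3) uses the kernel $k$ and spectra in $\mathcal V$, which proves (b).

*Part (c).* By (a), $\widehat x^{\rm M}_u\in\mathcal V$, and by (1), $P\widehat x^{\rm M}_u=P\Phi(z^{\rm M}_u)$. Assumptions 4 and 5 give the claim. ∎

## B. Proof of Theorem 2

Two responses that each have a single nonzero entry are parallel after a shift in $\Lambda$. By Assumption 3, at most one residue class has such responses.

Call the last point of a sequence's support its *tail*. Since $K\le s^2d$, repeated use of (4) shows that, for a.e. $z$, any $s^2$ of the spaces $T_v$ span $E$. Fix such a $z$, and let $u$ be as in (a). We claim that

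$$\sum_{v\in U\setminus\{u\}}D_v|_S\otimes T_v=E^S.\tag{9}$$

Suppose that a nonzero $\eta\in E^S$ is orthogonal to the left side. Let $\lambda_-\le\lambda_+$ be the first and last points of its support. The $s^2$ pixels $v$ whose responses have head $\lambda_+$ lie in $U$, and for them

$$\langle\eta,D_v\otimes t\rangle=D_v(\lambda_+)\langle\eta(\lambda_+),t\rangle .$$

If $u$ were not among them, $\eta(\lambda_+)$ would be orthogonal to $E$, which is impossible. So the head of $D_u$ is $\lambda_+$. The same argument in the reverse order shows that its tail is $\lambda_-$. But the head of $D_u$ strictly precedes its tail. This proves (9).

*Part (a).* By (9), the map $z\mapsto(z_u,y^{\rm H})$ is a.e. a submersion into $\mathbb R^d\times(\Phi(0)+E)^S$. Hence $(z_u,y^{\rm H})$ has a density on this space. For any measurable $f$, the set $\{(\zeta,y):\Phi(\zeta)=f(y)\}$ is null by Fubini's theorem, because $\Phi$ is a nonconstant polynomial. Conditioning on an independent MSI changes nothing.

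*Part (b).* Take $0\ne b\in E\cap\ker P$ and put $\widehat\Phi=\Phi+\varepsilon b$. With $\widehat z^{\rm M}=z^{\rm M}$, the MSI is unchanged while every estimated spectrum moves by $\varepsilon b$. By (9), the map $z\mapsto y^{\rm H}$ is almost surely open at $z^{\rm H}$. For small $\varepsilon\neq0$, some $\widehat z^{\rm H}$ therefore produces the image $y^{\rm H}-\varepsilon b$ under $(\Phi,k)$. It produces $y^{\rm H}$ under $(\widehat\Phi,k)$. ∎

## C. Proof of Theorem 3

On $\mathcal C$, let $F$ be the Euclidean misfit to the unperturbed data, and let $G$ be the largest error at the pixels in question. Both functions are continuous and semialgebraic, and $F=0$ implies $G=0$. On a compact semialgebraic set, these properties give $G\le c_0F^\alpha$ for some $c_0,\alpha>0$, by the Łojasiewicz inequality [20, Cor. 2.6.7]. The truth fits the perturbed data within $\varepsilon$, so every least-squares solution has $F\le2\varepsilon$. ∎

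## D. Proof of Theorem 4

*Step 1: The noise.* Clean pixels are bounded. For an observed pixel $y$ with noise covariance $\Sigma$,

$$\xi^\top\Sigma\xi=\lim_{t\to\infty}2t^{-2}\log\mathbb E\,e^{t\xi^\top y}.$$

This determines both covariances. Dividing characteristic functions then gives the laws of the clean images. In particular, for each window $S$ we know the support

$$\mathcal Y_S=\sum_uD_u|_S\otimes\mathcal M\qquad\text{(a Minkowski sum)}.$$

When $S$ is a single pixel, its convex hull is $\operatorname{conv}\mathcal M$. Choose $\xi$ with a unique maximizer $x_+$ and a unique minimizer $x_-$ on this hull. Almost every $\xi$ qualifies, and $x_\pm\in\mathcal M$. Put $\ell=\xi^\top(x_+-x_-)>0$.

*Step 2: The kernel.* Let $S$ contain all points of $\Lambda$ within $4w$ of the origin. Apply $\xi^\top$ to each pixel of $\mathcal Y_S$ and take the convex hull. The result is a translate of the zonotope $\sum_u[0,\ell]D_u|_S$. Up to sign, its edge vectors are the sums of the classes of parallel nonzero generators.

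Let $|u|\le w$. Any generator parallel to $D_u$, in this or a competing model, comes from a pixel within $3w$ of the origin, and so is not truncated. By Assumption 3, that pixel is $u$. The edge in this direction is therefore both $\ell D_u$ and $\ell D'_u$. These $u$ meet all residue classes, so $k'=k$.

*Step 3: The spectral set.* Choose $t\in\mathbb R^S$ orthogonal to $D_0$ and to no other nonzero $D_u|_S$. This is possible because none of them is parallel to $D_0$.

Maximize the linear functional $t\otimes\xi$ over $\mathcal Y_S$. Every contributing pixel $u\ne0$ is forced to equal $x_+$ or $x_-$, according to the sign of $\langle t,D_u|_S\rangle$. Pixel $0$ remains free. The set of maximizers is thus $y_*+D_0\otimes\mathcal M$, where $y_*$ and $D_0$ are known. This determines $\mathcal M$.

*Step 4: The prior.* Applying $(P|_{\mathcal M})^{-1}$ to each pixel of the clean MSI gives its SRI, and hence the law $\mu$. The joint law of each SRI and its observed image is now determined. ∎

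## E. Proof of Proposition 1

*Part (a).* Let $N=d(K_{\rm H}-d)+1$, so that $N\ge2$ and $(d+1)N\le\binom{p+d}{d}$. For $p\ge5$, the Alexander–Hirschowitz theorem [21] then says that the values and gradients of a polynomial of degree at most $p$ can be prescribed freely at $N$ general points. Fix such points.

For a given surjection $\Pi:\mathbb R^{K_{\rm H}}\to\mathbb R^d$, the maps $\Phi$ for which $\Pi\Phi$ has singular Jacobian at all $N$ points form a set of codimension at least $N$. This condition depends only on $\ker\Pi$, which ranges over a Grassmannian of dimension $N-1$. Hence a.e. $\Phi$ admits no such $\Pi$. This gives $E=\mathbb R^{K_{\rm H}}$ and Assumption 1.

Since $K_{\rm H}>2d$, for a.e. $\Phi$ the affine tangent spaces at two of the points are $d$-dimensional and disjoint. A point lying on almost all affine tangent spaces would lie on both by continuity. This gives Assumption 2.

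*Part (b).* A nonzero functional on $E$ is nonconstant along $\Phi-\Phi(0)$, which is Assumption 1 for $d=1$. If $\Phi(z)-x_0\in T(z)$ for a.e. $z$, the direction of $\Phi(z)-x_0$ is locally constant. The curve then lies on a line, and $K=1$.

*Part (c).* Fix $x\in\mathcal V$. The pairs $(x',P)$ with $x'\in\mathcal V\setminus\{x\}$ and $P(x'-x)=0$ form a set of dimension at most $d+K_{\rm M}K_{\rm H}-K_{\rm M}$. This is less than $K_{\rm M}K_{\rm H}$, so a.e. $P$ occurs in no such pair. Taking $x=\Phi(z)$ and applying Fubini's theorem completes the proof. ∎
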